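\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\esc}{\varepsilon_{\mathsf{score}}}
\newcommand{\Pdata}{p_{\mathsf{data}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}

\title{Exponential Convergence of Markov Diffusion Samplers\\
with One Score Evaluation per Step}
\author{Claude}
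\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated stochastic sampler of Li, Huang, Efimov, Wei, Chi and Chen (2024) evaluates the score once per step and stores only its current iterate. Known guarantees for samplers of this kind stop at the rate $1/T$, where $T$ is the number of steps. We show that they can converge exponentially fast. Our sampler makes an exponentially distributed jump along a random line, and uses the score only to bias the sign of the jump. For any target in $\R^d$ of polynomially bounded radius, its total-variation error is $O(Te^{-cT/(d\log^3T)})$. It tolerates $\ell_2$ score errors and involves no rejection step. We also prove a lower bound for arbitrary transition rules that see the iterate and its exact score: following the forward marginals to accuracy $\eps\le(2d)^{-C}$ takes $\Omega(d+\log(1/\eps))$ steps per halving of the noise variance. Within this class, our sampler is therefore nearly optimal in the dimension and, separately, in $\log(1/\eps)$.
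\end{abstract}

\tableofcontents

\section{Introduction}

Score-based diffusion models \citep{sohl,ho,song} turn noise into data through many small updates, each of which calls a pre-trained network. These calls dominate the cost of sampling. It is therefore of interest to know how much a single call can accomplish.

\subsection{Markov samplers with one evaluation per step}

A diffusion model starts from the forward process $X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{1-\alpha_t}\,W_t$, where $X_0\sim\Pdata$ and the $W_t$ are standard Gaussian. One then seeks a Markov chain $Y_T\to Y_{T-1}\to\cdots$ whose marginals stay close to those of $X_t$, given estimates $s_t$ of the scores of $X_t$. The two standard choices, DDPM \citep{ho} and DDIM \citep{ddim}, evaluate the score once per step and keep no record of earlier steps.

\citet{li24} proposed an accelerated stochastic sampler that retains both features:
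\begin{equation}\label{eq:source}
Y_t^+=Y_t+\sqrt{\tfrac{1-\alpha_t}{2}}\,Z_t,\qquad
Y_{t-1}=\frac1{\sqrt{\alpha_t}}\Big(Y_t^++(1-\alpha_t)s_t(Y_t^+)+\sqrt{\tfrac{1-\alpha_t}{2}}\,Z_t^+\Big),
\end{equation}
with independent standard Gaussian vectors $Z_t,Z_t^+$. They proved a total-variation (TV) rate $\widetilde O(d^3/T)$, at a time when the guarantees for DDPM scaled as $1/\sqrt T$. This improvement uses no extra evaluation and no memory. The only thing that changes is how the injected noise interacts with the score.

\subsection{How far can such samplers be accelerated?}

Later work went in two directions. Below, $\eps$ is the target accuracy.
\begin{itemize}
\item \emph{One evaluation per step.} The dimension dependence has been improved \citep{wu}, and DDPM itself is now known to converge at rate $\widetilde O(d/T)$ \citep{liyan}. For DDPM with standard schedules, the order $1/T$ is sharp even on Gaussian targets \citep{jiao}. We know of no faster rate, valid for general targets, for any Markov sampler on $\R^d$ with one evaluation per step.
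\item \emph{Several evaluations per step.} Second-order stochastic samplers need $\widetilde O(d^{5/4}/\sqrt\eps)$ evaluations \citep{licai}, or $\widetilde O(d/\sqrt\eps)$ with three evaluations per step \citep{jainyin}. Collocation gives higher orders under stronger conditions on the estimates \citep{heroism,gatmiry}. Under $\ell_2$ accuracy alone, \citet{fors} obtained complexity $d\,\mathrm{polylog}(d/\eps)$ by running a rejection sampler, with a random number of evaluations, inside each step. Adaptive predictor--corrector schemes reduce the factor $d$ to $\sqrt d$ when the scores are accurate enough \citep{settling,wangzhang}.
\end{itemize}

\paragraph{An order barrier?} This picture suggests that higher accuracy must be paid for with more evaluations per step. Indeed, the covariance of the reverse transition already depends on the Jacobian of the score, which one evaluation does not determine. A sampler, however, only has to reproduce the marginals. This leads to the question studied here:
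\begin{quote}
\emph{If the noise may depend on the score in any way we like, how fast can a Markov sampler converge with one score evaluation per step?}
\end{quote}

\subsection{Our contributions}
\begin{itemize}
\item There is no order barrier. We construct an explicit Markov sampler that evaluates the score once per step, at the current iterate. When the radius of the target and the inverse of the final noise level are polynomial in $T$, its TV error is $O(Te^{-cT/(d\log^3T)})$ plus a term proportional to the $\ell_2$ score error (Theorem~\ref{thm:upper}). No smoothness, log-concavity or Jacobian accuracy is assumed.
\item We prove a lower bound for every measurable transition rule that sees the iterate and its score. To follow the forward marginals within $\eps\le(2d)^{-C}$, such a rule needs $\Omega(d+\log(1/\eps))$ steps per halving of the noise variance, even with exact scores (Theorem~\ref{thm:lower}). Our sampler is within a factor $(\log\log(1/\eps))^2$ of this bound for fixed $d$, and within a factor $\log d\,(\log\log d)^2$ when $\eps$ is polynomially small in $d$.
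\end{itemize}
The two results have a common source. A transition kernel that is \emph{affine in the score} acts linearly on the density, because $q\nabla\log q=\nabla q$. The first theorem exploits this fact. The second shows that any highly accurate kernel must be nearly affine, and that an affine kernel cannot take long steps while remaining nonnegative.

\subsection{Other related works}

\paragraph{Ingredients of the sampler.} Letting a gradient bias the sign of a symmetric jump is the idea of the Barker proposal \citep{barker}; see \citet{vu} for coordinate-free versions. \citet{iguchi} used it, without a Metropolis correction, as a first-order scheme for stochastic differential equations. These are the algorithms closest in form to ours. Our bias is linear in the score, and its dependence on the jump length is designed to invert the heat flow. At the level of infinitesimal generators, linearity in a posterior mean underlies generator matching \citep{gm}; we use it for steps of finite size. From statistical deconvolution we borrow the cancellation of Gaussian noise by imaginary noise \citep{stef}, the use of a Fourier cutoff \citep{stefcar}, and the classical fact that a first-order differential operator removes exponential noise. Our warm-up moves along the ellipses used by \citet{ess}.

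\paragraph{Lower bounds.} The bound of \citet{jiao} concerns the DDPM update. The bounds of \citet{xun}, \citet{settling} and \citet{wangzhang} apply to all algorithms, and rely on the sampler having to tolerate adversarial score errors. Theorem~\ref{thm:lower} is complementary: it restricts the architecture, leaves the update arbitrary, and holds when the scores are known to be exact.

\subsection{Notation}
The symbols $c,C$ denote positive universal constants that may change between occurrences, and $f\lesssim g$ means $f\le Cg$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $L^1$ norm (or the total mass of a signed measure's variation), and $\phi_\tau$ for the density of $\N(0,\tau I_d)$. The Fourier transform is $\widehat f(\omega)=\int e^{i\ip\omega x}f(x)\dd x$. Finally, $\clip$ is the projection of $\R$ onto $[-\frac14,\frac14]$.

\section{Problem settings}

\subsection{Model and sampling process}

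\paragraph{Forward process and scores.} Let $\overline\alpha_t=\prod_{k\le t}\alpha_k$. Dividing $X_t$ by $\sqrt{\overline\alpha_t}$ does not affect TV distances, and gives $X_0+\sqrt\tau\,W$ with $W\sim\N(0,I_d)$ and $\tau=(1-\overline\alpha_t)/\overline\alpha_t$. We work in this scaling and call $\tau$ the noise level. Put $q_\tau=\Pdata*\phi_\tau$ and $s_\tau^\star=\nabla\log q_\tau$, and let $s_\tau$ be a measurable estimate of $s_\tau^\star$. Tweedie's formula reads
\begin{equation}\label{eq:tweedie}
\sqrt\tau\,s_\tau^\star(x)=-\E\big[W\mid X_0+\sqrt\tau\,W=x\big].
\end{equation}
The goal is to sample from $q_\delta$ for a small $\delta>0$. In \citet{li24}, $\delta$ is an inverse power of $T$.

\paragraph{Data generation process.} We study the following class, and write $p_t$ for the law of $Y_t$.
\begin{definition}[Single-call sampler]\label{def:single}
A single-call sampler consists of deterministic levels $\tau_T,\dots,\tau_0>0$ with $\tau_0=\delta$, and Markov kernels $K_t$ from $\R^d\times\R^d$ to $\R^d$, none of which depends on $\Pdata$. It generates
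\[
Y_{t-1}\sim K_t\big(\cdot\mid Y_t,\,s_{\tau_t}(Y_t)\big),\qquad t=T,\dots,1.
\]
\end{definition}
DDPM, DDIM and pure noising steps all have this form. The sampler \eqref{eq:source} alternates two such steps, except that it reads the score half a step away from the noise level of $Y_t^+$. Theorem~\ref{thm:upper} does not need that extra freedom, and Theorem~\ref{thm:lower} does not cover it.

\subsection{Assumptions}

\begin{assumption}\label{as:data}
The target satisfies $\E\exp(\|X_0\|^2/R^2)\le e$, where $R\ge\sqrt\delta$ is known.
\end{assumption}
We call such targets \emph{admissible}. They include every distribution on the ball of radius $R$.

Our schedule has one free parameter, an integer $L\ge2$ that sets the accuracy. With $c_0$ a universal constant fixed in Appendix~\ref{app:prelim}, let
\begin{equation}\label{eq:param}
\sigma^2=c_0L,\qquad \beta=\log(40L),\qquad \lambda=\frac1{d\beta^2\sigma^2},\qquad \Lambda=\log\frac{16L^2R^2}{\delta}.
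\end{equation}
Set $\tau_t=\delta(1-\lambda)^{-t}$ up to the first index $T_1$ at which $\tau_{T_1}\ge16L^2R^2$. Put $T=T_1+7L$, and keep $\tau_t=\overline\tau\coloneqq\tau_{T_1}$ for $T_1<t\le T$. Then
\begin{equation}\label{eq:T}
T\le1+\Lambda/\lambda+7L\lesssim d\,\Lambda\,L\log^2L.
\end{equation}

\begin{assumption}\label{as:score}
The errors $\eps_t^2\coloneqq\tau_t\,\E_{X\sim q_{\tau_t}}\|s_{\tau_t}(X)-s_{\tau_t}^\star(X)\|^2$ satisfy
\[
\frac1{T_1}\sum_{t=1}^{T_1}\eps_t^2\le\esc^2\qquad\text{and}\qquad\eps_{T_1}\le\esc.
\]
\end{assumption}
Here $\eps_t^2$ is the excess mean squared error of the noise predictor. The top level is singled out because it is used repeatedly.

\section{Algorithm and main theory}

\subsection{An exponentially convergent single-call sampler}

The sampler uses a scalar weight function $w$, which depends only on $d$ and $L$ and can be tabulated in advance. With $Z\sim\N(0,I_d)$, define
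\begin{subequations}\label{eq:w}
\begin{align}
M(\xi)&=\E\cosh\Big(\frac{\xi\|Z\|}{\beta\sqrt d}\Big),
&\chi(\xi)&=\exp\Big(-\frac{\xi^2}{\beta^2}\tanh^{2L}\frac\xi2\Big),\\
G(u)&=\frac1\pi\int_0^\infty\frac{(M(\xi)-1)\chi(\xi)}{\xi}\sin(u\xi)\dd\xi,
&w(u)&=1+2e^uG(u)\quad(u\ge0).
\end{align}
\end{subequations}
Start from $Y_T\sim\N(0,\overline\tau I_d)$. In step $t$, draw a length $V_t\sim\mathrm{Exp}(1)$ and an independent direction. Then draw a sign $B_t\in\{-1,1\}$ whose conditional mean $b_t$ is given below.
\begin{itemize}
\item \emph{Warm-up steps} ($T\ge t>T_1$). With $Z_t\sim\N(0,I_d)$,
\begin{equation}\label{eq:warm}
Y_{t-1}=Y_t\cos V_t+B_t\sqrt{\overline\tau}\,Z_t\sin V_t,\qquad
b_t=\clip\Big(\frac{\ip{Z_t}{Y_t+\overline\tau s_{\overline\tau}(Y_t)}}{\sqrt{\overline\tau}}\Big).
\end{equation}
\item \emph{Denoising steps} ($T_1\ge t\ge1$). With $\theta_t$ uniform on the unit sphere and $r_t=\sqrt{\tau_t}/\sigma$,
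\begin{equation}\label{eq:step}
Y_{t-1}=Y_t+B_tV_t\,r_t\theta_t,\qquad
b_t=\clip\big(w(V_t)\,r_t\ip{\theta_t}{s_{\tau_t}(Y_t)}\big).
\end{equation}
\end{itemize}
This is a single-call sampler, and it makes exactly $T$ evaluations. Each step reads one inner product with the score, and that number affects only one bit.

\paragraph{Theoretical guarantees.}
\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:data} and~\ref{as:score}, the sampler \eqref{eq:warm}--\eqref{eq:step} takes $T\le C_1d\Lambda L\log^2L$ steps and satisfies
\[
\TV(q_{\tau_t},p_t)\le C_1Te^{-L/2}+C_1\sqrt{L+\Lambda\log^2L}\;\esc\qquad\text{for all }0\le t\le T_1,
\]
where $C_1$ is a universal constant.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The theorem has the following consequences.
\begin{itemize}
\item \emph{Convergence rate.} Suppose that $R^2/\delta$ is bounded by a fixed power of $T$, as in \citet{li24}. Then $\Lambda=O(\log T)$, and the first term is at most
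\[
C_1T\exp\Big(-\frac{c\,T}{d\log^3T}\Big),
\]
with $c$ depending on that power. The corresponding terms for \eqref{eq:source} and DDPM are $\widetilde O(d^3/T)$ and $\widetilde O(d/T)$.
\item \emph{Iteration complexity.} The first term is at most $\eps$ for $L=\lceil C\log(2d\log(eR^2/\delta)/\eps)\rceil$. The number of evaluations is then linear in $\log(1/\eps)$, up to powers of $\log\log(1/\eps)$.
\item \emph{Score errors.} With this choice of $L$, the factor multiplying $\esc$ is polylogarithmic in all parameters.
\item \emph{Targets with only a second moment.} The denoising steps are accurate for every target (Lemma~\ref{lem:step}). If only $\E\|X_0\|^2\le R^2$ is known, one may omit the warm-up and take $\overline\tau\ge R^2/\eps^2$, since $\KL(q_{\overline\tau}\|\phi_{\overline\tau})\le R^2/(2\overline\tau)$ by convexity. The same proof gives $O(d\ell^2\log^2\ell)$ evaluations, where $\ell=\log(8dR^2/(\delta\eps))$. The rejection sampler of \citet{fors} uses $O(d_\star\ell^3)$, where $d_\star\le d$ is an intrinsic dimension. For full-dimensional data, our count is smaller by almost a logarithmic factor.
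\end{itemize}

\paragraph{Interpretation via signed convolution.} Ignore the clipping, fix $\theta$, and suppose that $Y_t\sim q$ and the score is exact. The signed length $U=B_tV_t$ has conditional density
\begin{equation}\label{eq:affine}
k(u)+\big(\sgn(u)k(u)+G(u)\big)\,r\ip\theta{\nabla\log q(Y_t)},\qquad k(u)\coloneqq\tfrac12e^{-|u|}.
\end{equation}
Multiplying by $q$ removes the logarithm. After an integration by parts, the density of $Y_{t-1}$ is exactly
\begin{equation}\label{eq:conv}
q(y)+\int G'(u)\,q(y-ur\theta)\dd u.
\end{equation}
If $G=0$, the step preserves $q$. Otherwise it convolves $q$ with a \emph{signed} kernel of our choosing, which independent noise can never do. Reversing the heat flow for time $h$ multiplies $\widehat q(\omega)$ by $e^{h\|\omega\|^2/2}=\E\cosh(\sqrt h\ip\omega Z)$. The function $M$ decomposes this multiplier along random lines, and $\chi$ discards frequencies at which $\widehat q$ is negligible. The cutoff is analytic in a strip, so $G$ decays as fast as $k$. Hence $w$ is bounded and clipping is rare.

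\subsection{A lower bound for single-call samplers}

We now consider samplers that stay close to the forward marginals throughout. This is the design goal stated by \citet{li24}, and the denoising phase above achieves it. It also gives the restriction on memory its force, since an unconstrained real vector could hide past evaluations in its trailing digits.

\begin{theorem}\label{thm:lower}
There are universal constants $c_2,C_2>0$ for which the following holds. Let $0<\eps\le(2d)^{-C_2}$. Consider a single-call sampler with exact scores and $\tau_T\ge R^2$, where the law of $Y_T$ may depend on the target. If $\TV(q_{\tau_t},p_t)\le\eps/2$ for all $0\le t\le T$ and all admissible targets, then
\[
T\ge c_2\Big(d+\log\frac1\eps\Big)\log\frac{c_2R^2}{(d+\log\frac1\eps)^{3/2}\,\delta}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The kernels need not be continuous, and the levels need not be monotone. Suppose that $R^2/\delta$ exceeds a large power of $d+\log(1/\eps)$ and that $\log(R^2/\delta)\le1/\eps$. The two theorems then differ by a factor
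\[
O\big(\min\{d,\log(1/\eps)\}\cdot(\log\log(1/\eps))^2\big).
\]
In particular, the $\widetilde O(\sqrt d)$ complexity of \citet{settling} and \citet{wangzhang} is out of reach for this class at such accuracies.

\paragraph{Interpretation via positivity.} The desired output $q_{\tau-h}$ is linear in $\Pdata$, whereas the score is not. A second variation in $\Pdata$ therefore forces the low moments of the displacement to be nearly affine in the score. As an illustration, suppose the displacement has mean $as^\star$ and second moment $bI_d$, so that $h=2a-b$. Its covariance is positive semidefinite only if $b\ge a^2\|s^\star\|^2$, which gives $h\le\|s^\star\|^{-2}$. An $\eps$-accurate step has to handle scores with $\tau\|s^\star\|^2$ of order $d+\log(1/\eps)$.

\section{Discussion}

The rate $1/T$ is not a limit of Markov samplers with one evaluation per step. Noise whose law is affine in the score gives exponential convergence. For single-call samplers that follow the forward marginals, our dependence on $d$ and on $\log(1/\eps)$ is nearly optimal when each is considered separately.

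Several questions remain. Our upper bound involves the product $d\log(1/\eps)$ and our lower bound the sum, and we do not know the joint dependence. The lower bound does not cover a query at an auxiliary point or level, nor samplers that are accurate only at their last step. Our guarantee is in TV and in the ambient dimension, so KL bounds and adaptation to low-dimensional data are open. Finally, we have not optimized constants or run experiments, and we make no claim about performance with few steps.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Basic facts}

\paragraph{The Laplace density.} Let $P:\R\to\R$ be $C^1$, with $P$ and $P'$ bounded. Since $e^{-u}(P-P')=-(e^{-u}P)'$ and $e^u(P+P')=(e^uP)'$, integrating over the two half-lines gives
\begin{equation}\label{eq:laplace}
\int k(u)\big(P(u)-\sgn(u)P'(u)\big)\dd u=P(0).
\end{equation}

\paragraph{Biased signs.} Let $\nu_a$ be the law on $\{-1,1\}$ with mean $a$. Bounding KL by the chi-squared divergence gives, for $|a|,|b|\le\frac14$,
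\begin{equation}\label{eq:signs}
\KL(\nu_a\|\nu_b)\le\frac{(a-b)^2}{1-b^2}\le2(a-b)^2\le1.
\end{equation}

\paragraph{The weight function.} The next lemma contains all that we need about \eqref{eq:w}.
\begin{lemma}\label{lem:w}
Let $d\ge1$ and $L\ge2$.
\begin{enumerate}
\item[(i)] The function $G$ is odd and $C^1$, its derivative is integrable, and $\widehat{G'}=(M-1)\chi$. Moreover $|G(u)|\lesssim e^{-|u|}$, so that $|w|\le c_w$ for a universal constant $c_w\ge1$.
\item[(ii)] If $\sigma^2\ge32L$, then $D(\xi)\coloneqq(M(\xi)-1)(\chi(\xi)-1)e^{-\sigma^2\xi^2/2}$ is the Fourier transform of a function $\psi$ with $\|\psi\|_1\lesssim e^{-L}$.
\end{enumerate}
\end{lemma}
We take $c_0=32c_w^2$ in \eqref{eq:param}. There is no circularity, because $w$ does not depend on $\sigma$.

\subsection{Proof of Lemma~\ref{lem:w}}

\paragraph{Bounds in a strip.} We have $\E\|Z\|^{2j}/d^j=\prod_{i<j}(1+2i/d)\le(2j-1)!!$. Comparing power series shows that $M$ is entire and
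\begin{equation}\label{eq:M}
|M(\xi)-1|\le e^{|\xi|^2/(2\beta^2)}-1\le\frac{|\xi|^2}{2\beta^2}\,e^{|\xi|^2/(2\beta^2)}.
\end{equation}
Let $|\mathrm{Im}\,\xi|\le1$ and $a=\mathrm{Re}\,\xi$. Then $e^\xi$ has positive real part. Hence $\tanh(\xi/2)=(e^\xi-1)/(e^\xi+1)$ is holomorphic near the strip and has modulus at most $1$ on it, and $|1-\tanh(\xi/2)|\le2e^{-a}$. By evenness,
\[
|1-\tanh^{2L}(\xi/2)|\le4Le^{-|a|}\le\tfrac1{10}\qquad\text{if }|a|\ge\beta.
\]
In that range $\mathrm{Re}\,(\xi^2\tanh^{2L}(\xi/2))\ge0.9a^2-1.1$. If $|a|\le\beta$, then $|\xi|^2\le2\beta^2$ and $|\chi(\xi)|\le e^2$. The two cases together give, on the whole strip,
\begin{equation}\label{eq:chi}
e^{|\xi|^2/(2\beta^2)}|\chi(\xi)|\lesssim e^{-0.4a^2/\beta^2}.
\end{equation}

\paragraph{Proof of (i).} The function $\Gamma(\xi)=(M(\xi)-1)\chi(\xi)/\xi$ is odd and holomorphic near the strip. By \eqref{eq:M} and \eqref{eq:chi}, $|\Gamma(\xi)|\lesssim\beta^{-2}(|a|+1)e^{-0.4a^2/\beta^2}$. The integral of this bound over $a\in\R$ is $O(1)$, because $\beta\ge1$. Now $G(u)=\frac1{2\pi i}\int_\R\Gamma(\xi)e^{iu\xi}\dd\xi$. Moving the contour to $\mathrm{Im}\,\xi=1$ gives $|G(u)|\lesssim e^{-u}$ for $u\ge0$. Differentiating under the integral gives $G'(u)=\frac1{2\pi}\int_\R(M-1)\chi\,e^{iu\xi}\dd\xi$. This function is even and, by the same contour shift, integrable. Fourier inversion gives $\widehat{G'}=(M-1)\chi$.

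\paragraph{Proof of (ii).} On the line $\xi=a+i/\sigma$, the first inequality in \eqref{eq:M} gives
\[
|(M(\xi)-1)e^{-\sigma^2\xi^2/2}|\lesssim e^{a^2/2-\sigma^2a^2/2}\le e^{-\sigma^2a^2/4}.
\]
If $|a|\le\frac12$, then $|\xi|\le\frac34$ and $|\tanh(\xi/2)|\le\tan\frac38\le\frac12$, so $|\chi(\xi)-1|\lesssim4^{-L}$. If $|a|>\frac12$, then $|\chi(\xi)-1|\lesssim1$ by \eqref{eq:chi}, and $e^{-\sigma^2a^2/8}\le e^{-L}$. In both cases $|D(\xi)|\lesssim e^{-L}e^{-\sigma^2a^2/8}$. The inverse Fourier transform $\psi$ of $D$ is even, and shifting its contour to this line gives $|\psi(u)|\lesssim\sigma^{-1}e^{-L}e^{-|u|/\sigma}$. Integrating over $u$ proves the claim. \qed

\section{Analysis for the sampler (proof of Theorem~\ref{thm:upper})}\label{app:upper}

\subsection{Main steps of the proof}

\paragraph{Preparation.} Let $\mathcal K_t$ be the Markov kernel on $\R^d$ that performs step $t$, and let $\mathcal K_t^\star$ be the same kernel with the true score. Both include the clipping. All warm-up steps share one kernel, which we denote by $\mathcal K$, or by $\mathcal K^\star$ with the true score.

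\paragraph{Step 1: the error of one denoising step.}
\begin{lemma}\label{lem:step}
For every probability measure $\Pdata$ and every $1\le t\le T_1$, one has $\TV(q_{\tau_t}\mathcal K_t^\star,q_{\tau_{t-1}})\lesssim e^{-L}$.
\end{lemma}

\paragraph{Step 2: the warm-up.} The warm-up nearly preserves $q_{\overline\tau}$, and it forgets its initialization regardless of the quality of the estimate.
\begin{lemma}\label{lem:warm}
Under Assumption~\ref{as:data}, one has $\TV(q_{\overline\tau}\mathcal K^\star,q_{\overline\tau})\le e^{-L}$. For every measurable $s_{\overline\tau}$, one also has $\TV(\phi_{\overline\tau}\mathcal K^{7L},q_{\overline\tau}\mathcal K^{7L})\le e^{-L}$.
\end{lemma}
Let $(Y_t^\star)$ be the chain with kernels $\mathcal K_t^\star$ started from $q_{\overline\tau}$. Markov kernels do not increase TV, so the two lemmas give
\begin{equation}\label{eq:ideal}
\TV\big(\mathsf{law}(Y_t^\star),q_{\tau_t}\big)\lesssim Te^{-L},\qquad0\le t\le T.
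\end{equation}

\paragraph{Step 3: the effect of score errors.} Put $J_t(x)=\KL(\mathcal K_t^\star(x,\cdot)\|\mathcal K_t(x,\cdot))$ and $\zeta_t=s_{\tau_t}-s_{\tau_t}^\star$. The two kernels use the same law for the length and the direction, and differ only in the sign. Data processing and \eqref{eq:signs} give $J_t\le1$. Since $\clip$ is $1$-Lipschitz and $\E\,\theta\theta^\top=I_d/d$, they also give
\[
J_t(x)\le\frac{2c_w^2r_t^2}{d}\|\zeta_t(x)\|^2\le\frac{\tau_t\|\zeta_t(x)\|^2}{dL}\quad(t\le T_1),
\qquad J_t(x)\le2\overline\tau\|\zeta_t(x)\|^2\quad(t>T_1).
\]
Let $(Y_t')$ be the chain with kernels $\mathcal K_t$ started from $q_{\overline\tau}$. By the chain rule, \eqref{eq:ideal} and $0\le J_t\le1$,
\begin{equation}\label{eq:chain}
\KL\big(\mathsf{law}(Y^\star)\,\|\,\mathsf{law}(Y')\big)=\sum_{t=1}^T\E J_t(Y_t^\star)
\le\Big(\frac{T_1}{dL}+14L\Big)\esc^2+CT^2e^{-L}.
\end{equation}

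\paragraph{Step 4: putting the pieces together.} Fix $t\le T_1$. By Lemma~\ref{lem:warm}, $p_t$ is within $e^{-L}$ of the law of $Y_t'$. Pinsker's inequality and \eqref{eq:chain} compare $Y_t'$ with $Y_t^\star$, and \eqref{eq:ideal} compares $Y_t^\star$ with $q_{\tau_t}$. Since $T_1/(dL)\lesssim\Lambda\log^2L$ by \eqref{eq:T}, the triangle inequality proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Write $\tau=\tau_t$, $r=r_t$ and $q=q_\tau$, and note that $h\coloneqq\tau_t-\tau_{t-1}=\lambda\tau=r^2/(d\beta^2)$. Let $\widetilde q$ be the signed density obtained from $q$ when the clipping is omitted, that is, when $U$ is given the signed density \eqref{eq:affine}.

\paragraph{The cost of clipping.} Let $X\sim q$ and $N\sim\N(0,1)$. For each $\theta$, formula \eqref{eq:tweedie} expresses $\sqrt\tau\ip\theta{s_\tau^\star(X)}$ as a conditional expectation of a standard Gaussian variable. The function $|y-\clip(y)|=(|y|-\frac14)_+$ is convex, so Jensen's inequality gives
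\[
\|q\mathcal K_t^\star-\widetilde q\|_1
\le\E\big(c_wr|\ip\theta{s_\tau^\star(X)}|-\tfrac14\big)_+
\le\E\Big(\frac{c_w|N|}\sigma-\frac14\Big)_+
\le\frac{c_w}\sigma e^{-\sigma^2/(32c_w^2)}\le e^{-L}.
\]

\paragraph{The unclipped step.} Fix $\theta$ and $y$, and let $P(u)=q(y-ur\theta)$. Since $qs_\tau^\star=\nabla q$, we have $P(u)\,r\ip\theta{s_\tau^\star(y-ur\theta)}=-P'(u)$. Given $\theta$, the output density at $y$ is therefore
\[
\int\Big[k(u)P(u)-\big(\sgn(u)k(u)+G(u)\big)P'(u)\Big]\dd u=P(0)+\int G'(u)P(u)\dd u,
\]
by \eqref{eq:laplace} and an integration by parts. This is \eqref{eq:conv}. Take Fourier transforms, average over $\theta$, and use $1+\widehat{G'}=M+(M-1)(\chi-1)$:
\begin{equation}\label{eq:fourier}
\widehat{\widetilde q}(\omega)=\widehat{\Pdata}(\omega)\,e^{-\tau\|\omega\|^2/2}\;
\E_\theta\big[M+(M-1)(\chi-1)\big]\big(r\ip\theta\omega\big).
\end{equation}
If $Z$ is independent of $\theta$, then $\|Z\|\theta$ is standard Gaussian. Hence
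\[
\E_\theta M(r\ip\theta\omega)=\E\cosh\big(\sqrt h\ip Z\omega\big)=e^{h\|\omega\|^2/2},
\]
and the term $M$ in \eqref{eq:fourier} contributes exactly $\widehat{q_{\tau-h}}(\omega)$.

For the other term, let $\Psi_\theta(x)$ be the product of $r^{-1}\psi(\ip\theta x/r)$ and the centered Gaussian density of variance $\tau$ on $\theta^\perp$. Because $\sigma^2r^2=\tau$,
\[
\widehat{\Psi_\theta}(\omega)=e^{-\tau\|\omega\|^2/2}\big[(M-1)(\chi-1)\big]\big(r\ip\theta\omega\big).
\]
Thus $\widetilde q-q_{\tau-h}=\Pdata*\E_\theta\Psi_\theta$. By Lemma~\ref{lem:w}, its $L^1$ norm is at most $\|\psi\|_1\lesssim e^{-L}$. \qed

\subsection{Proof of Lemma~\ref{lem:warm}}

Rescale so that $\overline\tau=1$, and hence $R\le1/(4L)$. Write $\gamma=\phi_1$ and $q=q_1=\varrho\gamma$, where $\varrho(x)=\E e^{\ip x{X_0}-\|X_0\|^2/2}$. Then $x+s_1^\star(x)=\nabla\log\varrho(x)=\E[X_0\mid X_0+W=x]$.

\paragraph{Near invariance.} Let $X,Z$ be independent with law $\gamma$. Put $X(u)=X\cos u+Z\sin u$, and let $Z(u)$ be its derivative in $u$. For each $u$, the rotation $(X,Z)\mapsto(X(u),Z(u))$ preserves the law. Started from $q$, the unclipped step assigns to a bounded function $F$ the mean
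\begin{align*}
&\int k(u)\,\E\Big[\big(\varrho(X)+\sgn(u)\ip Z{\nabla\varrho(X)}\big)F(X(u))\Big]\dd u\\
&\qquad=\E\Big[F(X)\int k(u)\Big(\varrho(X(-u))+\sgn(u)\ip{Z(-u)}{\nabla\varrho(X(-u))}\Big)\dd u\Big]
=\E[F(X)\varrho(X)].
\end{align*}
The last equality is \eqref{eq:laplace} for the smooth periodic function $P(u)=\varrho(X(-u))$. So the unclipped step preserves $q$ exactly.

By Jensen's inequality, clipping changes the output by at most $\E(|N|\,\|X_0\|-\frac14)_+$ in $\|\cdot\|_1$, where $N\sim\N(0,1)$ is independent of $X_0$. Use $y_+\le Re^{y/R}$ and $|N|\,\|X_0\|/R\le N^2/4+\|X_0\|^2/R^2$. The change is then at most $R\,e^{-1/(4R)}\cdot\sqrt2\,e\le e^{-L}$.

\paragraph{Contraction.} Let $\mathcal K_{\mathsf{fair}}$ be the warm-up kernel with an unbiased sign. It preserves $\gamma$. By Mehler's formula, it multiplies Hermite polynomials of degree $j$ by $\E\cos^jV$, where $V\sim\mathrm{Exp}(1)$. Now $\E\cos V=\frac12$, and $|\E\cos^jV|\le\E\cos^2V=\frac35$ for $j\ge2$. Because of the clipping, $|(\mathcal K-\mathcal K_{\mathsf{fair}})F|\le\frac14\mathcal K_{\mathsf{fair}}|F|$ pointwise. Hence, whenever $\E_\gamma F=0$,
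\[
\|\mathcal KF\|_{L^2(\gamma)}\le\big(\tfrac35+\tfrac14\big)\|F\|_{L^2(\gamma)}.
\]
Since $\mathcal K$ fixes constants, it contracts standard deviations under $\gamma$ by the factor $0.85$.

With $X_0'$ an independent copy of $X_0$, Assumption~\ref{as:data} and Jensen's inequality give
\[
\E_\gamma\varrho^2=\E e^{\ip{X_0}{X_0'}}\le\big(\E e^{\|X_0\|^2/2}\big)^2\le e^{R^2}\le2.
\]
For any indicator function $F$, we conclude that
\[
\big|\E_q\mathcal K^{7L}F-\E_\gamma\mathcal K^{7L}F\big|=\big|\mathrm{Cov}_\gamma(\varrho,\mathcal K^{7L}F)\big|\le0.85^{7L}\le e^{-L}.
\]
This proves the second claim. \qed

\section{Analysis for the lower bound (proof of Theorem~\ref{thm:lower})}\label{app:lower}

\subsection{Main steps of the proof}

\paragraph{Preparation.} Put $L_\eps=\log(1/\eps)$ and $a=R^2/(32(d+L_\eps))$. Say that a kernel $K$ is \emph{accurate from $\tau$ to $\tau'$} if, for every admissible target, drawing $X\sim q_\tau$ and then $Y\sim K(\cdot\mid X,s_\tau^\star(X))$ gives $\TV(\mathsf{law}(Y),q_{\tau'})\le\eps$. By data processing and the triangle inequality, each $K_t$ is accurate from $\tau_t$ to $\tau_{t-1}$. Steps 1--3 prove that
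\begin{equation}\label{eq:onestep}
K\text{ is accurate from }\tau\le a\text{ to }\tau'
\quad\Longrightarrow\quad
1-\frac{\tau'}\tau\le\frac{C}{d+L_\eps},
\end{equation}
where $C$ does not depend on $C_2$ once $C_2$ is large enough. For these steps, rescale so that $\tau=1$ and $R^2\ge32(d+L_\eps)$. We may assume that $\tau'=1-h$ with $0<h<1$.

We test $K$ on the target $\N(m,I_d)$ with a random mean $m\sim\N(0,2I_d)$. Its input is $X=m+\sqrt2\,W$ with $W\sim\N(0,I_d)$. Define
\[
S=m-X/2.
\]
Then $X\sim\N(0,4I_d)$ and $S\sim\N(0,I_d)$ are independent, and the score is $(m-X)/2=S/2-X/4$. Let $Y\sim K(\cdot\mid X,S/2-X/4)$, and let $z=Y-X$ be the displacement.

Fix $\kappa\ge1$, to be chosen later. The letter $A$ stands for a quantity of the form $(2d)^Ce^{C\kappa^2}$, where the universal constant $C$ may change between occurrences. For $\xi\in\R^d$, define
\[
\mathsf e_\xi(s)=e^{\ip\xi s-\|\xi\|^2/2},\qquad
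H_\xi(s)=\nabla_\xi^2\,\mathsf e_\xi(s)=\big((s-\xi)(s-\xi)^\top-I_d\big)\mathsf e_\xi(s).
\]

\paragraph{Step 1: accuracy forces the kernel to be nearly affine.} Weighting by $\mathsf e_\xi(S)$ shifts the mean of $S$ to $\xi$. The next lemma says that the response to this shift has almost no curvature.
\begin{lemma}\label{lem:affine}
The pair $(m,Y)$ is within $A\eps$ in TV of $(m,Y^\circ)$, where $Y^\circ\mid m\sim\N(m,(2-h)I_d)$. Moreover,
\[
\big|\E\big[F(Y)\,P(X)\,H_\xi(S)_{ij}\big]\big|\le A\eps^{1/3}
\]
for all measurable $F$ with $|F|\le1$, all monomials $P$ of degree at most two, all $\|\xi\|\le\kappa$, and all $i,j$.
\end{lemma}

\paragraph{Step 2: the kernel must remove variance.} Let $\rho=14d^2\kappa^2\le A$ and $\mathcal E=\{\|Y\|\le\rho\}$. Since $Y-2m=z-2S$,
\[
\Sigma\coloneqq\E\big[\ind_{\mathcal E}\big(4\ip zS-\|z\|^2\big)\big]
=4\,\E\big[\ind_{\mathcal E}\|S\|^2\big]-\E\big[\ind_{\mathcal E}\|Y-2m\|^2\big].
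\]
By Lemma~\ref{lem:affine} and Markov's inequality, $\PP(\mathcal E^c)\le4d/\rho^2+A\eps$. As $\E\|S\|^4\le3d^2$, the first term is at least
\[
4d-7d\sqrt{\PP(\mathcal E^c)}\ge4d-\kappa^{-2}-A\sqrt\eps.
\]
For the second term, couple $Y$ and $Y^\circ$, with the same $m$, so that $\PP(Y\ne Y^\circ)\le A\eps$. Since $Y^\circ-2m\sim\N(0,(4-h)I_d)$,
\[
\E\big[\ind_{\mathcal E}\|Y-2m\|^2\big]\le(4-h)d+\E\big[(\rho+2\|m\|)^2\ind_{\{Y\ne Y^\circ\}}\big]\le(4-h)d+A\sqrt\eps.
\]
Therefore
\begin{equation}\label{eq:variance}
hd\le\Sigma+\kappa^{-2}+A\sqrt\eps.
\end{equation}

\paragraph{Step 3: positivity limits the variance removed.} If $Q$ is a monomial of degree at most two, then $\ind_{\mathcal E}Q(z)$ is a sum of at most four terms $F(Y)P(X)$ with $|F|\le\rho^2$. Lemma~\ref{lem:affine} thus gives
\begin{equation}\label{eq:Q}
\big|\E[\ind_{\mathcal E}Q(z)H_\xi(S)_{ij}]\big|\le A\eps^{1/3}\qquad(\|\xi\|\le\kappa).
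\end{equation}
We apply this to two nonnegative expressions.
\begin{itemize}
\item The inequality $(\ip zS-2)^2\ge0$ reads $4\ip zS-\|z\|^2\le4+z^\top H_0(S)z$. Hence $\Sigma\le4+A\eps^{1/3}$.
\item Fix $i$, and let $u_i$ be the $i$-th coordinate vector. Taylor's formula gives
\[
\mathsf e_{\pm\kappa u_i}(S)=1\pm\kappa S_i+\int_0^\kappa(\kappa-y)\,H_{\pm yu_i}(S)_{ii}\dd y.
\]
Together with \eqref{eq:Q}, this yields
\[
0\le\frac12\sum_\pm\E\Big[\ind_{\mathcal E}\Big(z_i\mp\frac2\kappa\Big)^2\mathsf e_{\pm\kappa u_i}(S)\Big]
\le\E\Big[\ind_{\mathcal E}\Big(z_i^2+\frac4{\kappa^2}-4z_iS_i\Big)\Big]+A\eps^{1/3}.
\]
Summing over $i$ gives $\Sigma\le4d/\kappa^2+A\eps^{1/3}$.
\end{itemize}
Note that $\kappa^{-2}\le\min\{1,d/\kappa^2\}$. Substituting into \eqref{eq:variance}, we find a universal constant $C_3$ such that
\[
hd\le5\min\{1,d/\kappa^2\}+(2d)^{C_3}e^{C_3\kappa^2}\eps^{1/3}.
\]
Take $\kappa^2=L_\eps/(12(C_3+1))$. Since $L_\eps\ge C_2\log(2d)$ with $C_2$ large, we have $\kappa\ge1$ and $(2d)^{C_3}\le e^{L_\eps/12}$. The last term is then at most $e^{-\kappa^2}\le\kappa^{-2}$. So $h\le6\min\{1/d,1/\kappa^2\}$, which proves \eqref{eq:onestep}.

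\paragraph{Step 4: counting the steps.} We return to the original scale. It remains to exclude a long jump from a level above $a$.
\begin{lemma}\label{lem:cross}
If $\eps\le1/100$ and $K$ is accurate from $\tau\ge a$ to $\tau'$, then $\tau'\ge ca/\sqrt d$.
\end{lemma}
If $\delta\ge a$, the theorem is trivial for $c_2\le1/32$. Otherwise, let $t_1\ge1$ be the smallest index with $\tau_{t_1}\ge a$, which exists because $\tau_T\ge R^2$. Lemma~\ref{lem:cross} gives
\[
\tau_{t_1-1}\ge cR^2/(d+L_\eps)^{3/2}.
\]
For $1\le t<t_1$ we have $\tau_t<a$, so \eqref{eq:onestep} applies. Its right-hand side is at most $\frac12$ when $C_2$ is large, and hence $\log(\tau_t/\tau_{t-1})\le2C/(d+L_\eps)$. Summing over these $t$ gives $\log(\tau_{t_1-1}/\delta)\le2CT/(d+L_\eps)$, which proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:affine}}

Call a function \emph{tame} if it is a finite sum of terms $c\,x^\alpha e^{\ip\omega x}$ with $|\alpha|\le C$, $\|\omega\|\le C\kappa$ and $\sum|c|\le A$. Sums, products and derivatives of tame functions are tame. Let $e^\Delta g(x)=\E g(x+\sqrt2\,W)$. For a polynomial $P$,
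\[
e^{\Delta}\big(Pe^{\ip\omega\cdot}\big)(x)=e^{\|\omega\|^2+\ip\omega x}\,(e^{\Delta}P)(x+2\omega).
\]
So $e^\Delta$ maps tame functions to tame functions, and every tame function is the image of a tame one. Under a centered Gaussian law with covariance at most $CI_d$, every moment of fixed order of a tame function is at most $A$. We use these operations a bounded number of times, so all constants remain universal.

\paragraph{A family of perturbed targets.} Let $g\ge0$ be tame, and let $f=e^\Delta g\ge0$. For $0\le\eta\le1$, define the measure
\[
\mu_{m,\eta}(\mathrm dx_0)=\big(1+\eta g(2x_0-m)\big)\phi_1(x_0-m)\dd x_0,
\]
whose mass is at least one. If $X_0\sim\N(m,I_d)$, then $2X_0-m\sim\N(x,2I_d)$ conditionally on $X_0+W=x$. Hence $\mu_{m,\eta}*\phi_1=(1+\eta f)\,\phi_2(\cdot-m)$. With $s=m-x/2$, the corresponding score at $x$ is
\begin{equation}\label{eq:shift}
\frac{s+v(x)}2-\frac x4,\qquad\text{where }v\coloneqq\frac{2\eta\nabla f}{1+\eta f}.
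\end{equation}
The perturbation thus shifts $S$ by an amount that does not depend on $m$.

We check that these targets are almost always admissible. Let $\Theta(m)=\int e^{\|x_0\|^2/16}\dd\mu_{m,1}$. After averaging over $m$, we have $X_0\sim\N(0,3I_d)$ and $\E e^{\|X_0\|^2/8}=2^d$. The Cauchy--Schwarz inequality gives $\E\,\Theta(m)\le A2^{d/2}$. If $\Theta(m)\le e^{R^2/16}$, then the normalization of each $\mu_{m,\eta}$ is admissible, by Jensen's inequality and $R^2\ge16$. By Markov's inequality, this condition fails with probability at most $A2^{d/2}e^{-2(d+L_\eps)}\le A\eps^2$. Taking $g=0$ and using the accuracy of $K$ proves the first claim.

\paragraph{The second variation.} Let $\overline F(x,s)=\int F(y)\,K(\mathrm dy\mid x,s/2-x/4)$, and define
\[
I(\eta)=\E\big[\mathsf e_\xi(m)\,(1+\eta f(X))\,\overline F(X,S+v(X))\big],\qquad
I^\circ(\eta)=\E\Big[\mathsf e_\xi(m)\int F\dd(\mu_{m,\eta}*\phi_{1-h})\Big].
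\]
Condition on $m$, and set aside the factor $\mathsf e_\xi(m)$. By \eqref{eq:shift} and the accuracy of $K$, the two expressions differ by at most $2\eps$ times the mass of $\mu_{m,\eta}$ if the target is admissible. Otherwise they differ by at most twice that mass. The mass is $1+\eta\,\E[f(X)\mid m]$, so H\"older's inequality gives
\begin{equation}\label{eq:I}
|I(\eta)-I^\circ(\eta)|\le A\eps.
\end{equation}
The function $I^\circ$ is affine in $\eta$.

Since $S$ is standard Gaussian and independent of $X$, the substitution $s\mapsto s-v(X)$ moves the shift from $\overline F$ to the weight. Using $\mathsf e_\xi(m)=e^{\ip\xi X/2}\mathsf e_\xi(S)$, we get
\[
I(\eta)=\E\big[F(Y)\,e^{\ip\xi X/2}\,(1+\eta f(X))\,\mathsf e_{\xi+v(X)}(S)\big].
\]
This is why no regularity of $K$ is needed. Expand
\[
\mathsf e_{\xi+v}=\mathsf e_\xi+\ip v{\nabla_\xi\mathsf e_\xi}+\tfrac12v^\top H_\xi v+\mathsf{rem}.
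\]
For fixed $v$, we have $\E|\mathsf{rem}(S)|\le\frac16\|v\|^3\,\E|N^3-3N|\le\|v\|^3$, where $N\sim\N(0,1)$. Because $(1+\eta f)v=2\eta\nabla f$, the first two terms contribute an affine function of $\eta$ to $I(\eta)$. Because $f\ge0$, we have $(1+\eta f)\|v\|^3\le8\eta^3\|\nabla f\|^3$ and $|(1+\eta f)^{-1}-1|\le\eta f$. Consequently,
\[
I(\eta)=(\text{affine in }\eta)+2\eta^2\mathcal B(f,f)+O(A\eta^3),
\]
where $\mathcal B$ is the symmetric bilinear form
\[
\mathcal B(f_1,f_2)=\E\big[F(Y)\,e^{\ip\xi X/2}\,\nabla f_1(X)^\top H_\xi(S)\,\nabla f_2(X)\big].
\]
Take the second difference at $0,\eta,2\eta$ with $\eta=\eps^{1/3}/2$, and use \eqref{eq:I}. This gives $|\mathcal B(f,f)|\le A\eps^{1/3}$.

\paragraph{Polarization.} The functions $e^\Delta g$ with $g\ge0$ tame are closed under addition, so $|\mathcal B(f_1,f_2)|\le A\eps^{1/3}$ for any two of them. Every tame function is a difference of two of them, since $g=\frac14(g+1)^2-\frac14(g-1)^2$. The bound therefore holds for all tame $f_1,f_2$. Finally, for $\widetilde P(x)=P(x)e^{-\ip\xi x/2}$, the product rule gives
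\[
\mathcal B(x_i,x_j\widetilde P)+\mathcal B(x_j,x_i\widetilde P)-\mathcal B(x_ix_j,\widetilde P)=2\,\E\big[F(Y)P(X)H_\xi(S)_{ij}\big],
\]
which proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:cross}}

We compare point masses with narrow Gaussians. Let $v_1=a/(200\sqrt d)$. For $v\in\{0,v_1\}$, let $\PP_v$ denote the experiment in which $m\sim\N(0,aI_d)$, the target is $\N(m,vI_d)$, and $K$ maps $X\sim q_\tau$ and $s=s_\tau^\star(X)$ to $Y$.

In both experiments, $\E e^{\|X_0\|^2/(16a)}\le2^d$. As in the previous proof, the target fails to be admissible with probability at most $2^de^{-R^2/(16a)}\le\eps$. So the law of $Y-m$ under $\PP_v$ is within $2\eps$ of $\N(0,(v+\tau')I_d)$.

The score $s=(m-X)/(\tau+v)$ has law $\N(0,I_d/(\tau+v))$ and is independent of $m$. The denoiser $\overline X\coloneqq X+\tau s$ equals $m-vs$. The input of $K$ is the same function of $(s,\overline X)$ in both experiments. Since $\tau\ge a$, the KL divergence between the laws of $(s,\overline X)$ under $\PP_{v_1}$ and $\PP_0$ is
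\[
\frac d2\Big(\log\Big(1+\frac{v_1}\tau\Big)-\frac{v_1}{\tau+v_1}\Big)+\frac{dv_1^2}{2a(\tau+v_1)}\le\frac{dv_1^2}{a^2}=200^{-2}.
\]
By Pinsker's inequality and data processing, the two laws of $(\overline X,Y)$ are within $0.01$ in TV.

Under $\PP_0$ we have $\overline X=m$, so Markov's inequality gives $\PP_0(\|Y-\overline X\|^2>10d\tau')\le0.1+2\eps$. Under $\PP_{v_1}$ we have $\E\|\overline X-m\|^2\le dv_1/200$. Also, the Chernoff bound gives $\PP(\|Z\|^2<d/4)\le(e^{3/4}/4)^{d/2}\le0.73$ for $Z\sim\N(0,I_d)$. Hence
\begin{gather*}
\PP_{v_1}\big(\|Y-\overline X\|^2>10d\tau'\big)\le0.11+2\eps,\qquad
\PP_{v_1}\big(\|\overline X-m\|^2>dv_1/16\big)\le0.08,\\
\PP_{v_1}\big(\|Y-m\|^2<dv_1/4\big)\le0.73+2\eps.
\end{gather*}
These probabilities sum to less than one. Outside all three events, the triangle inequality gives $\sqrt{10d\tau'}\ge\sqrt{dv_1}/4$, that is, $\tau'\ge v_1/160$. \qed

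\end{document}
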